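# The Price of Atomic Tasks in Distributed Stream Processing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the task allocation model of Eidenbenz and Locher, every task of a streaming graph is pinned to one of $c$ resources and is slowed down in proportion to the number of tasks it meets there. The goal is to minimize the cost of the worst path. A platform could instead split a task across resources, or move tasks around over time. We ask how much is lost by pinning them.

In the absence of transfer costs, we show that the loss is at most a factor of $\gamma_c=4\cos^2(\pi/(c+2))$ compared to splitting, and at most a factor of $c$ compared to moving when path costs are averaged over time. Both factors are best possible. The number $\gamma_c$ is also an approximation threshold. If every transfer weight is either zero or large enough to force collocation, then a $(\gamma_c+\varepsilon)$-approximation can be computed in polynomial time for each fixed $\varepsilon>0$, on all directed acyclic graphs and for all $c$. For the same instances and each fixed $c\ge2$, achieving $\gamma_c-\varepsilon$ is NP-hard, even on series-parallel-decomposable graphs.

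## I. Introduction

A stream processing job is a network of tasks that all run at the same time. When there are more tasks than machines, tasks must share, and the placement determines which of them are slowed down. Eidenbenz and Locher [1] formalized this decision. In their model, a task costs its weight times the number of tasks on its resource, a stream between two resources incurs a transfer cost, and an allocation is judged by its most expensive path. For $n$ tasks and $c$ resources, they obtain an $O(n^{O(1/c)})$-approximation, provided that the graph is series-parallel-decomposable (SPD) and that processing costs dominate transfer costs. They leave arbitrary acyclic graphs open.

Tasks in this model are atomic: each one lives on a single resource for the lifetime of the job. There are two natural ways to lift this restriction. A task may be *split*, so that different items of its stream are handled on different resources. Alternatively, the allocation may be *rotated*, so that tasks take turns on the lightly loaded resources. Both are expensive to implement for tasks with state, and one would like to know how much they can gain.

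In this paper, we answer this question exactly for graphs without transfer costs. The supremum of the gain from rotation is the factor $c$. The supremum of the gain from splitting is
$$\gamma_c:=4\cos^2\frac{\pi}{c+2},$$
which takes the values $1,\ 2,\ 2.618\ldots,\ 3$ for $c=1,2,3,4$ and increases towards $4$.

The same numbers govern the computational complexity of the problem. To deal with expensive streams, [1] examines strategies that force certain adjacent tasks onto a common resource and then minimize the processing cost under these constraints. This subproblem is the special case of task allocation in which each transfer weight is zero or prohibitive, and we determine its approximability. For every fixed $\varepsilon>0$, we give a deterministic polynomial-time $(\gamma_c+\varepsilon)$-approximation for all acyclic graphs, with $c$ part of the input. We also prove that $\gamma_c-\varepsilon$ is NP-hard to achieve for every $c\ge 2$, even on SPD graphs. The hardness proof needs the collocation constraints. The algorithm has consequences beyond them: when processing costs dominate transfer costs, it gives a constant factor without any restriction on the graph or on $c$.

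Section II contains the definitions and the lower bounds. Section III proves the matching upper bounds. Earlier work is discussed in Section IV, and Section V lists open questions.

## II. Model

We first recall the problem, then define the two relaxations, and finally prove the lower bounds.

### A. Task Allocation

An instance consists of a directed acyclic graph $G=(V,E)$ on $n$ tasks, rational task weights $w(v)>0$, rational transfer weights $b(e)\ge0$, and resources $R_1,\dots,R_c$. An *allocation* $r$ maps tasks to resources. The *load* $n(R)$ is the number of tasks on $R$, and an edge is *cut* if its endpoints are on different resources. The cost of a path $P$ is
$$d(P):=\sum_{v\in P}w(v)\,n(r(v))+\sum_{e\in P,\ e\text{ cut}}b(e).$$
The *streaming cost* $d(G)$ is the maximum of $d(P)$ over all source-to-sink paths, and $\mathrm{OPT}$ is its minimum over all allocations.

For a vector $k\in\mathbb R_{\ge0}^V$, we write
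$$\|k\|:=\max_P\sum_{v\in P}w(v)k(v).$$
This function is monotone and homogeneous. If $k$ is a linear function of the variables of a linear program, then $\|k\|$ can be minimized by linear programming: minimize $T$ subject to $w(v)k(v)\le\tau(v)\le T$ for all tasks and $\tau(u)+w(v)k(v)\le\tau(v)$ for all edges $(u,v)$.

**Definition II.1.** An edge is a *tie* if $b(e)\ge n\sum_v w(v)$. A *collocation instance* is an instance in which every edge is a tie or has weight $0$. Its *groups* are the connected components of the undirected graph on $V$ formed by the ties.

Cutting a tie costs more than placing all tasks on one resource. Solving a collocation instance therefore means assigning whole groups to resources so as to minimize $\|(n(r(v)))_{v\in V}\|$. If $b\equiv0$, all groups are singletons.

The *SPD graphs* of [1] are built from single tasks by two operations. The parallel composition $G_1\circ_pG_2$ is the disjoint union. The serial composition $G_1\circ_sG_2$ additionally has an edge from every sink of $G_1$ to every source of $G_2$.

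### B. Split and Rotating Allocations

The following two notions are defined for instances with $b\equiv0$.

**Definition II.2.** A *split allocation* consists of numbers $z(v,j)\ge0$ with $\sum_{j=1}^c z(v,j)=1$ for every task $v$, and loads $L_j\ge\max\{1,\sum_v z(v,j)\}$. Its cost is $\|k\|$, where $k(v):=\sum_jz(v,j)L_j$.

Here, $v$ processes a fraction $z(v,j)$ of its items on $R_j$ and counts as that fraction of a task there. The condition $L_j\ge1$ says that no item is processed faster than on a dedicated resource.

**Definition II.3.** A *rotating allocation* is a probability distribution over allocations. Its cost is $\|k\|$, where $k(v):=\mathbb E[n(r(v))]$.

If probabilities are read as fractions of time, this is the largest time-averaged cost of a path, with migration being free. We denote the infima of the two costs by $\mathrm{OPT}_{\rm split}$ and $\mathrm{OPT}_{\rm rot}$. Neither exceeds $\mathrm{OPT}$.

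### C. General Bounds

The constant $\gamma_c$ enters through one sequence, which serves both the lower bounds and the algorithm.

**Fact II.4.** There are numbers $0=s_0<s_1<\dots<s_c=1$ such that
$$(1-s_{j-1})\,s_j=1/\gamma_c\qquad\text{for } j=1,\dots,c.\tag{1}$$

*Proof.* Let $\varphi:=\pi/(c+2)$ and
$$s_j:=\frac{\sin j\varphi}{2\cos\varphi\,\sin(j+1)\varphi}.$$
Then $s_0=0$ and $s_c=\sin2\varphi/(2\cos\varphi\sin\varphi)=1$. The identity $2\cos\varphi\sin j\varphi=\sin(j-1)\varphi+\sin(j+1)\varphi$ gives $1-s_{j-1}=\sin(j+1)\varphi/(2\cos\varphi\sin j\varphi)$, which implies (1). The sequence increases because $\sin(j-1)\varphi\,\sin(j+1)\varphi=\sin^2j\varphi-\sin^2\varphi<\sin^2 j\varphi$. ∎

All our lower bounds use $c+1$ sets of tasks of very different sizes. With only $c$ resources, a noticeable part of some set must suffer a load close to the size of the next set.

**Lemma II.5.** Let $0<\eta<1/2$, and let $V_0,\dots,V_c$ be disjoint nonempty sets of tasks whose sizes $M_j:=|V_j|$ satisfy $M_j\le\eta M_{j+1}$. For every allocation, there is an index $j<c$ such that more than $\eta M_j$ tasks of $V_j$ are on resources of load at least $(1-2\eta)M_{j+1}$.

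*Proof.* Suppose that there is no such index. Let $n_1\le\dots\le n_c$ be the loads, and let $S_j:=n_1+\dots+n_j$. We show by induction that $S_j<(1-\eta)M_j$. This holds for $S_0=0$.

Assume it holds for some $j<c$. At least $(1-\eta)M_j>S_j$ tasks are on resources of load below $(1-2\eta)M_{j+1}$. They cannot all be on the $j$ least loaded resources, so $n_{j+1}<(1-2\eta)M_{j+1}$. Hence
$$S_{j+1}<M_j+(1-2\eta)M_{j+1}\le(1-\eta)M_{j+1}.$$
In the end we obtain $n=S_c<M_c$, a contradiction. ∎

**Theorem II.6.** For every $c\ge1$ and $\varepsilon>0$, there is an instance without edges in which $\mathrm{OPT}\ge(\gamma_c-\varepsilon)\,\mathrm{OPT}_{\rm split}$ and $\mathrm{OPT}\ge(c-\varepsilon)\,\mathrm{OPT}_{\rm rot}$.

*Proof.* Let $M\ge4$ be an integer and $\eta:=1/M$. For $j=0,\dots,c$, let $V_j$ consist of $M^j$ tasks of weight $M^{-j-1}$. Lemma II.5 shows that $\mathrm{OPT}\ge1-2\eta$.

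Split every task of $V_j$ by placing a fraction $s_j$ on $R_j$ and a fraction $1-s_j$ on $R_{j+1}$. As $s_0=0$ and $s_c=1$, only $R_1,\dots,R_c$ are used. We may take $L_j:=(s_j+\eta)M^j$. A task of $V_c$ then costs at most $2\eta$, and a task of $V_j$ with $j<c$ costs at most
$$2\eta+(1-s_j)(s_{j+1}+\eta)\le1/\gamma_c+3\eta.$$

For the rotation, choose $i\in\{0,\dots,c-1\}$ uniformly at random. Put $V_i\cup V_{i+1}$ on one resource and give each other set its own resource. A task of $V_j$ costs $1+\eta$ if $j=i$ and at most $2\eta$ otherwise. Thus $\mathrm{OPT}_{\rm rot}\le1/c+2\eta$. Both claims follow for large $M$. ∎

To obtain hardness, we imitate a split task by a path whose tasks are divided between two resources in the proportion $s_j:(1-s_j)$. Ties connect the paths in such a way that it is hard to tell whether all of them can be divided at once. We use the following theorem of Guruswami and Lee [2].

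**Theorem II.7 ([2]).** For all integers $Q,K\ge2$ and every $\eta>0$, it is NP-hard to distinguish the following two cases for a $QK$-uniform hypergraph with vertex set $X$.

- *Yes:* $X$ has a $K$-coloring such that every color occurs at least $Q-1$ times in every hyperedge.
- *No:* Every set of at least $\eta|X|$ vertices contains a hyperedge.

We treat hyperedges as tuples, so repeated vertices do no harm. Vertex weights, if present, are removed in the usual way by cloning vertices and taking all clone versions of each hyperedge.

**Theorem II.8.** For every fixed $c\ge2$ and $\varepsilon>0$, it is NP-hard to approximate collocation instances with $c$ resources within a factor of $\gamma_c-\varepsilon$, even if $G$ is an SPD graph.

*Proof.* Fix a large integer $M$, and let $\eta:=1/M$ and $q:=M^2$. Take a hypergraph from Theorem II.7 with $Q=K=M$. Let $\Delta$ be one plus twice the largest number of occurrences of a vertex in the hyperedges. Set $M_0:=1$ and $M_j:=|X|\Delta M^j$ for $j=1,\dots,c$.

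*Construction.* The graph is $G:=G_0\circ_p\dots\circ_pG_c$, where $G_j$ has $M_j$ tasks. The graph $G_0$ is a single task of weight $1/M_1$, and $G_c$ has no edges. For $0<j<c$, the graph $G_j$ has three kinds of components.

- For each $x\in X$, there is a task $h_x$, called a *hub*.
- For each hyperedge $(x_1,\dots,x_q)$, there is a *comb* $C_q$ on new tasks $u_1,v_1,\dots,u_q,v_q$. It is defined by $C_1:=u_1\circ_sv_1$ and $C_i:=(C_{i-1}\circ_pu_i)\circ_sv_i$. Its sources are the tasks $u_i$. Its edges are the edges $(u_i,v_i)$ and those of the *spine* $(v_1,\dots,v_q)$.
- For each $x\in X$, there are some *padding tasks*.

We obtain $G_j$ by composing all hubs in parallel, composing all combs and padding tasks in parallel, and composing these two graphs in series. Hence $G$ is SPD.

The ties are the edges $(h_{x_i},u_i)$ and $(u_i,v_i)$ for each comb, and the edges from $h_x$ to the padding tasks of $x$. All other edges have weight $0$. Thus $G_j$ has one group for each $x\in X$, and we choose the padding so that each of these groups has exactly $\Delta M^j$ tasks.

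Spine tasks in $G_j$ have weight $1/(qM_{j+1})$. All tasks that have not yet received a weight are *light* and have weight $\eta/n$. A light task never costs more than $\eta$. A path in $G_j$ contains at most two light tasks, and its other tasks belong to one spine. The construction takes polynomial time because $c$ and $M$ are constants.

*Yes case.* For $0<j<c$, let $X_j$ be the union of the $\lceil s_jM\rceil$ smallest color classes. Then $|X_j|\le(s_j+\eta)|X|$, and every hyperedge has at least $s_jM(M-1)\ge(s_j-\eta)q$ entries in $X_j$. Place the groups of $G_j$ that belong to $X_j$ on $R_j$, and the other groups of $G_j$ on $R_{j+1}$. Place $G_0$ on $R_1$ and $G_c$ on $R_c$. No tie is cut, and for $j=1,\dots,c$,
$$n(R_j)\le(s_j+\eta)M_j+M_{j-1}\le(s_j+2\eta)M_j.$$
The task in $G_0$ costs at most $s_1+2\eta=1/\gamma_c+2\eta$. On a spine of $G_j$, the tasks on $R_j$ cost at most $2\eta$ in total, and those on $R_{j+1}$ cost at most
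$$(1-s_j+\eta)(s_{j+1}+2\eta)\le1/\gamma_c+4\eta.$$
Adding the light tasks gives $\mathrm{OPT}\le1/\gamma_c+8\eta$.

*No case.* Consider an optimal allocation, which cuts no tie. Apply Lemma II.5 to the task sets of $G_0,\dots,G_c$, and let $j$ be the resulting index. If $j=0$, the task in $G_0$ costs at least $1-2\eta$. Otherwise, more than $\eta|X|$ groups of $G_j$ are on resources of load at least $(1-2\eta)M_{j+1}$. The corresponding vertices contain a hyperedge, whose spine costs at least $1-2\eta$.

The ratio $(1-2\eta)/(1/\gamma_c+8\eta)$ exceeds $\gamma_c-\varepsilon$ for large $M$. ∎

The hardness result for SPD graphs in [1] requires a concise encoding of an exponentially large graph. The graphs above are listed explicitly, although, unlike in [1], their weights are not uniform.

## III. Algorithm

A first attempt would be to round the continuous relaxation of [1] more carefully. In that relaxation, tasks receive shares $x(v)\le1$ of total at most $c$ and cost $w(v)/x(v)$. On the instance of Theorem II.6, however, the shares $x(v):=\frac{c}{c+1}M^{-j}$ for $v\in V_j$ achieve cost at most $2/M$, while $\mathrm{OPT}\ge1/2$. Since $n\le2M^c$, this relaxation can be off by a factor of $n^{1/c}/8$. We therefore base the algorithm on split allocations.

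### A. Rounding Split and Rotating Allocations

The basic operation moves a split task towards the resources of small load. Let $1\le L_1\le\dots\le L_m$, and let $z=(z_1,\dots,z_m)$ be a probability vector. Given factors $a_1,\dots,a_m\ge1$, the *shift* of $z$ is the vector $y$ defined by
$$y_j:=\min\Big\{a_jz_j,\ 1-\sum_{i<j}y_i\Big\}.$$
We call an index $j$ *admissible* if $\sum_{i<j}y_i<1$. The admissible indices form an initial segment that contains the support of $y$.

**Lemma III.1.** The shift $y$ is a probability vector with $y_j\le a_jz_j$. If $j$ is admissible and $\sigma\in[0,1]$ satisfies $\sigma a_i\ge1$ for all $i<j$, then $k:=\sum_iz_iL_i$ satisfies
$$k\ge(1-\sigma)L_j+\sigma.$$

*Proof.* By induction, $\sum_{i\le j}y_i=\min\{1,\sum_{i\le j}a_iz_i\}$, which equals $1$ for $j=m$. If $j$ is admissible, then $\sum_{i<j}a_iz_i<1$, and so $p:=\sum_{i<j}z_i\le\sigma$. Since $L_j\ge1$, we get $k\ge p+(1-p)L_j\ge\sigma+(1-\sigma)L_j$. ∎

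A large factor $a_j$ increases the load of $R_j$, but it keeps sensitive tasks away from the later resources. The sequence $(s_j)$ balances these two effects. If $m=c$ and $a_i\ge1/s_i$ for all $i$, we may take $\sigma:=s_{j-1}$. By (1), every admissible $j$ then satisfies
$$\gamma_ck\ge L_j/s_j+\gamma_cs_{j-1}.\tag{2}$$
For $j\ge2$, the last term is at least $\gamma_cs_1=1$, which pays for rounding loads up to integers.

**Theorem III.2.** For every split allocation, there is an allocation with $n(r(v))\le\gamma_ck(v)$ for all tasks $v$. Hence $\mathrm{OPT}\le\gamma_c\,\mathrm{OPT}_{\rm split}$ on every graph with $b\equiv0$.

*Proof.* Order the resources so that $L_1\le\dots\le L_c$. Let $y(v,\cdot)$ be the shift of $z(v,\cdot)$ with factors $a_j:=1/s_j$, and let $j(v)$ be its last admissible index. Give $R_1$ exactly $\lfloor L_1/s_1\rfloor$ slots, and give $R_j$ exactly $\lceil L_j/s_j\rceil$ slots for $j\ge2$. By (2), a resource $R_j$ with $j\le j(v)$ has at most $\gamma_ck(v)$ slots.

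For each $j$, the number of tasks with $j(v)\le j$ is at most
$$\sum_{i\le j}\sum_vy(v,i)\le\sum_{i\le j}L_i/s_i.$$
The right-hand side is less than one plus the number of slots of $R_1,\dots,R_j$. As the number of tasks is an integer, they fit into these slots. We can therefore fill the slots in the order of the resources, taking the tasks by nondecreasing $j(v)$, and every task $v$ lands on a resource $R_j$ with $j\le j(v)$. ∎

Rotation can gain more because the loads themselves may change over time. The next theorem shows that Theorem II.6 is tight in this case as well.

**Theorem III.3.** For every rotating allocation, there is an allocation with $n(r(v))\le c\,k(v)$ for all tasks $v$. Hence $\mathrm{OPT}\le c\,\mathrm{OPT}_{\rm rot}$ on every graph with $b\equiv0$.

*Proof.* Number the tasks $1,\dots,n$ so that $k(1)\le\dots\le k(n)$. Set $i_0:=1$ and, as long as $i_{j-1}\le n$, set $i_j:=i_{j-1}+\lfloor c\,k(i_{j-1})\rfloor$. Place the tasks $i_{j-1},\dots,\min\{i_j-1,n\}$ on $R_j$. Every placed task satisfies the claimed bound, so it suffices to rule out $i_c\le n$.

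Assume that $i_c\le n$, and let $m_j:=i_j-i_{j-1}+1>c\,k(i_{j-1})$. For an allocation drawn from the given distribution, let $A_j$ be the average load experienced by the tasks $1,\dots,i_{j-1}$. Then $\mathbb E[A_j]\le k(i_{j-1})<m_j/c$. We obtain a contradiction by showing that every allocation satisfies
$$\sum_{j=1}^cA_j/m_j\ge1.\tag{3}$$

Let $n_1\le\dots\le n_c$ be its loads, $S_j:=n_1+\dots+n_j$, and $\sigma_j:=\min\{1,S_j/i_j\}$. Since $\sigma_0=0$ and $\sigma_c=1$, inequality (3) follows once we show that $A_j\ge(\sigma_j-\sigma_{j-1})m_j$ for each $j$.

Write $\sigma:=\sigma_{j-1}$. We may assume that $\sigma<\sigma_j$. Then $S_{j-1}=\sigma i_{j-1}$, and
$$n_j\ge\sigma_ji_j-\sigma i_{j-1}=\sigma_j(m_j-1)+(\sigma_j-\sigma)i_{j-1}\ge\sigma_jm_j-\sigma>0.$$
In particular, $n_j\ge1$. At most a fraction $\sigma$ of the first $i_{j-1}$ tasks are on the $j-1$ least loaded resources. These experience load at least $1$, and the others experience load at least $n_j$. Therefore
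$$A_j\ge\sigma+(1-\sigma)n_j\ge(1-\sigma)\sigma_jm_j+\sigma^2\ge(\sigma_j-\sigma)m_j.\qquad∎$$

### B. Approximation Algorithm

Two obstacles separate Theorem III.2 from an algorithm for collocation instances. The cost of a split allocation is linear only after the loads have been fixed, and groups cannot be distributed over slots one task at a time. We handle both by enumeration, in different ways for few and for many resources.

Throughout, $1/\varepsilon\ge10$ is a fixed integer. We assume $c\le n$, as further resources are useless. Algorithm 1 gives the outline.

> **Algorithm 1:** $\mathcal A^{shift}$
> 1. **for** each guess in Lemma III.5 (if $c\le1/\varepsilon$) or Lemma III.6 (otherwise) **do**
> 2. &emsp; solve the associated linear program, and skip the guess if it is infeasible
> 3. &emsp; compute the shift $y(g,\cdot)$ of $z(g,\cdot)$ for each group $g$
> 4. &emsp; round $y$ using Fact III.4
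> 5. **return** the cheapest allocation found

The last rounding step is due to Shmoys and Tardos [3]. We recall its short proof.

**Fact III.4 ([3]).** Let $y(g,\cdot)$ be a probability vector over a set of bins for each group $g$. One can assign, in polynomial time, every $g$ to a bin $i$ with $y(g,i)>0$ such that each bin $i$ receives at most $\lceil\sum_gy(g,i)\rceil$ groups, of total size at most
$$\sum_g|g|\,y(g,i)+\max\{|g|:y(g,i)>0\}.$$

*Proof.* For each bin, list its positive fractions by nonincreasing group size, and cut the list into slots of mass $1$, the last of which may be incomplete. This is a fractional matching that matches all groups to slots, so its support contains an integral one. The first slot of a bin contributes at most the maximum in the bound. A group in any later slot is no larger than the weighted average size in the preceding slot. ∎

**Lemma III.5.** For a collocation instance, an allocation of cost at most $(1+2\varepsilon)\gamma_c\,\mathrm{OPT}$ can be found by solving and rounding $n^{O(c/\varepsilon)}$ linear programs of polynomial size.

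*Proof.* A guess consists of integers $1\le L_1\le\dots\le L_c\le n$ and disjoint sets $F_1,\dots,F_c$ of at most $1/\varepsilon$ groups each. The linear program has a probability vector $z(g,\cdot)$ for every group. It minimizes $\|k\|$, where $k(v):=\sum_jz(g,j)L_j$ for $v\in g$, subject to
$$\sum_g|g|\,z(g,j)\le L_j\qquad\text{for all } j.$$
In addition, $z(g,j)=1$ if $g\in F_j$, and $z(g,j)=0$ if $g\notin F_j$ and $|g|>\varepsilon L_j$.

Order the resources of an optimal allocation by load. Let $L_j:=\max\{1,n(R_j)\}$, and let $F_j$ consist of the groups on $R_j$ of size greater than $\varepsilon L_j$. For this guess, the program has value at most $\mathrm{OPT}$.

Shift its solution with rational factors $a_j\in[1/s_j,(1+\varepsilon)/s_j]$. Each $g\in F_j$ still has $y(g,j)=1$ and is placed on $R_j$. Round the other groups by Fact III.4, with the resources as bins. The load of $R_j$ is then at most
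$$a_jL_j+\varepsilon L_j\le(1+2\varepsilon)L_j/s_j.$$
If $v$ is placed on $R_j$, then $j$ is admissible for its group. By (2), this load is at most $(1+2\varepsilon)\gamma_ck(v)$. ∎

For large $c$, it suffices to reach the factor $4$, so all $a_j$ can be close to $2$. This helps with large groups: a resource can host a doubled set of groups at exactly twice the load.

**Lemma III.6.** For a collocation instance with any number of resources, an allocation of cost at most $(4+18\varepsilon)\,\mathrm{OPT}$ can be found in polynomial time.

*Proof.* Let $\Lambda:=\{(1+\varepsilon)^i:0\le i\le\lceil\log_{1+\varepsilon}n\rceil\}$ be the set of *scales*. For $L\in\Lambda$ and a group $g$ with $|g|\le L$, define the *type*
$$t_L(g):=\begin{cases}0&\text{if }|g|\le\varepsilon L,\\ \lceil|g|/(\varepsilon^2L)\rceil&\text{otherwise.}\end{cases}$$
A *pattern* is a vector $p=(p_0,\dots,p_{1/\varepsilon^2})$ of nonnegative integers with
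$$p_0+\sum_{t\ge1}t\,p_t\le(1+\varepsilon)/\varepsilon^2.\tag{4}$$
At scale $L$, it offers room for $p_t$ groups of each type $t\ge1$, and for $\varepsilon^2Lp_0$ tasks in groups of type $0$. The number of patterns depends only on $\varepsilon$.

The contents of any resource of load at most $L$ fit a pattern at scale $L$. Indeed, at most $1/\varepsilon-1$ of its groups have positive type. Rounding up their sizes, and the total size of the other groups, to multiples of $\varepsilon^2L$ adds at most $\varepsilon L$.

*The linear program.* The variable $x_{L,p}$ stands for the number of resources with scale $L$ and pattern $p$. A guess specifies, for each pair $(L,p)$, either an integer value $0\le x_{L,p}<1/\varepsilon$ or the constraint $x_{L,p}\ge1/\varepsilon$. For fixed $\varepsilon$ there are $O(\log n)$ pairs, and hence polynomially many guesses.

Each group has a probability vector $z(g,\cdot)$ over the scales, with $z(g,L)=0$ for $L<|g|$. We minimize $\|k\|$, where $k(v):=\sum_Lz(g,L)L$ for $v\in g$, subject to the guess, to $\sum_{L,p}x_{L,p}\le c$, and to
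$$\sum_{g:\,t_L(g)=0}|g|\,z(g,L)\le\varepsilon^2L\sum_pp_0\,x_{L,p},\qquad\sum_{g:\,t_L(g)=t}z(g,L)\le\sum_pp_t\,x_{L,p}\tag{5}$$
for all $L$ and all $t\ge1$. Rounding up the nonzero loads of an optimal allocation to scales shows that, for some guess, the value is at most $(1+\varepsilon)\mathrm{OPT}$.

*Rounding.* Open $\lfloor x_{L,p}\rfloor$ resources with scale $L$ and pattern $p$. These are at most $c$ resources in total. Shift each $z(g,\cdot)$, with the scales in increasing order and all factors equal to $a:=2-2\varepsilon$. Every $x_{L,p}$ is an integer or at least $1/\varepsilon$, so $a\,x_{L,p}\le2\lfloor x_{L,p}\rfloor$. Thus the shift $y$ satisfies (5) with $2\lfloor x_{L,p}\rfloor$ in place of $x_{L,p}$.

Give each opened resource one bin per type. The bin of type $0$ has a capacity of $2\varepsilon^2Lp_0$ tasks, and the bin of type $t\ge1$ has a capacity of $2p_t$ groups. Spread $y(g,L)$ over the bins of scale $L$ and type $t_L(g)$ in proportion to their capacities. This respects all capacities.

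Now apply Fact III.4. A bin of type $t\ge1$ receives at most $2p_t$ groups, each of size at most $t\varepsilon^2L$. A bin of type $0$ exceeds its capacity by at most $\varepsilon L$. By (4), a resource of scale $L$ has load at most $(2+3\varepsilon)L$.

If $v$ is placed at scale $L$, then Lemma III.1 with $\sigma:=1/a$ gives $L\le\frac{2-2\varepsilon}{1-2\varepsilon}k(v)$. The approximation ratio is therefore at most
$$(1+\varepsilon)(2+3\varepsilon)\frac{2-2\varepsilon}{1-2\varepsilon}\le\frac{4+6\varepsilon}{1-2\varepsilon}\le4+18\varepsilon.\qquad∎$$

**Theorem III.7.** For every fixed $\varepsilon>0$, there is a deterministic polynomial-time $(\gamma_c+\varepsilon)$-approximation for collocation instances on arbitrary directed acyclic graphs, where $c$ is part of the input. For each $c\ge2$, the constant $\gamma_c$ cannot be lowered unless $\mathrm P=\mathrm{NP}$.

*Proof.* If $c\le1/\varepsilon$, Lemma III.5 gives the ratio $\gamma_c+8\varepsilon$ in polynomial time. Otherwise,
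$$4-\gamma_c=4\sin^2\frac{\pi}{c+2}\le4\pi^2\varepsilon^2\le4\varepsilon,$$
and Lemma III.6 gives the ratio $\gamma_c+22\varepsilon$. Rescaling $\varepsilon$ proves the first claim. The second claim is Theorem II.8. ∎

### C. Arbitrary Transfer Weights

Algorithm $\mathcal A^{shift}$ also gives guarantees for general instances. Let $\hat d(G)$ be the streaming cost of an allocation with transfer costs ignored. The *computationally constrained* instances of [1] are those in which $d(G)\le\kappa\,\hat d(G)$ for all allocations and a constant $\kappa$.

**Corollary III.8.** Fix $\varepsilon>0$. Consider an instance with arbitrary transfer weights in which every path has at most $D$ edges and $d(G)\le\kappa\,\hat d(G)$ for all allocations. It can be approximated in polynomial time within the factor
$$\min\{\kappa(\gamma_c+\varepsilon),\ D+\gamma_c+\varepsilon\}.$$

*Proof.* For each $\beta\in\{0\}\cup\{b(e):e\in E\}$, turn the edges with $b(e)>\beta$ into ties, set the other transfer weights to $0$, and run $\mathcal A^{shift}$. Return the result that is cheapest under the original weights.

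For the largest $\beta$, there are no ties. The result has $\hat d(G)\le(\gamma_c+\varepsilon)\mathrm{OPT}$, which gives the first bound.

Now let $\beta$ be the largest weight of an edge cut by an optimal allocation, or $0$ if none is cut. Then $\beta\le\mathrm{OPT}$. This allocation cuts no tie, so the result again has $\hat d(G)\le(\gamma_c+\varepsilon)\mathrm{OPT}$. The algorithm keeps groups together, so the transfer cost on any path is at most $D\beta$. ∎

## IV. Related Work

The closest work is that of Eidenbenz and Locher [1], from which we take the cost model, the class of SPD graphs, and the idea of imposing collocation constraints on heavy edges. Their ratio is constant for computationally constrained SPD graphs with $c\in\Omega(\log n)$. Corollary III.8 removes the conditions on the graph and on $c$. Fractional assignments and collocation requirements both occur in deployed stream schedulers [4], [5], with different objectives. We are not aware of earlier bounds on the gain from splitting or rotation in the model of [1].

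When $G$ is a single path without transfer costs, the problem coincides with the first-moment case of *task encoding*, introduced by Bunte and Lapidoth [6]. They bound the optimum in terms of Rényi entropy, and their upper bound requires more than $\log_2n+2$ classes. Our rounding theorems apply to every $c$. The greedy pass over sorted tasks in Theorem III.3 is of the kind used in [1] and [6]; what we add there is inequality (3).

The shift is a form of *filtering*, due to Lin and Vitter [7]. Skutella [8] used threshold rounding in the discrete time-cost tradeoff problem to lose factors $1/\mu$ and $1/(1-\mu)$ in the two objectives. For $c=2$, our rounding is essentially this argument with $\mu=1/2$. Related ideas appear in precedence-constrained scheduling on machines of different speeds [9] and of moldable jobs [10]. In the present model, overfilling a resource slows down the tasks on it. The losses at consecutive resources therefore multiply, which leads to (1). That recurrence and its trigonometric solution are classical in the theory of *chain sequences* [11], [12]. The treatment of groups uses the rounding of Shmoys and Tardos [3] and patterns in the style of Hochbaum and Shmoys [13]. The only hardness result we import is that of Guruswami and Lee [2].

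*Scheduling with communication delays* also combines a task graph with penalties for separating adjacent tasks. Polylogarithmic approximations are known for uniform delays [14], and constant factors are ruled out for non-uniform delays unless $\mathrm P=\mathrm{NP}$ [15]. In those problems, a job releases its machine when it completes, whereas a streaming task burdens its resource permanently.

## V. Conclusion

Without transfer costs, pinning tasks to resources loses a factor of $4\cos^2(\pi/(c+2))$ against splitting and a factor of $c$ against rotation in the worst case. Unless $\mathrm P=\mathrm{NP}$, the first number is also the exact approximation threshold when all transfer weights are zero or prohibitive.

Our reduction depends on ties, so it does not determine the threshold for acyclic graphs with $b\equiv0$, which may be smaller than $\gamma_c$. The exponent in the running time of $\mathcal A^{shift}$ grows quickly with $1/\varepsilon$, and a faster algorithm with the same ratio would be of practical interest.

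## References

[1] R. Eidenbenz and T. Locher, "Task Allocation for Distributed Stream Processing," in *Proc. IEEE INFOCOM*, 2016. Extended version: arXiv:1601.06060.

[2] V. Guruswami and E. Lee, "Strong Inapproximability Results on Balanced Rainbow-Colorable Hypergraphs," *Combinatorica*, vol. 38, 2018. Also ECCC TR14-043.

[3] D. B. Shmoys and É. Tardos, "An Approximation Algorithm for the Generalized Assignment Problem," *Mathematical Programming*, vol. 62, 1993.

[4] J. Wolf et al., "SODA: An Optimizing Scheduler for Large-Scale Stream-Based Distributed Computer Systems," in *Proc. Middleware*, 2008.

[5] R. Khandekar et al., "COLA: Optimizing Stream Processing Applications via Graph Partitioning," in *Proc. Middleware*, 2009.

[6] C. Bunte and A. Lapidoth, "Encoding Tasks and Rényi Entropy," *IEEE Transactions on Information Theory*, vol. 60, 2014. arXiv:1401.6338.

[7] J.-H. Lin and J. S. Vitter, "ε-Approximations with Minimum Packing Constraint Violation," in *Proc. STOC*, 1992.

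[8] M. Skutella, "Approximation Algorithms for the Discrete Time-Cost Tradeoff Problem," *Mathematics of Operations Research*, vol. 23, 1998.

[9] F. A. Chudak and D. B. Shmoys, "Approximation Algorithms for Precedence-Constrained Scheduling Problems on Parallel Machines that Run at Different Speeds," *Journal of Algorithms*, vol. 30, 1999.

[10] K. Jansen and F. Ohnesorge, "Below Three: A 2.8027-Approximation for Moldable Precedence Scheduling," arXiv:2611.25953, 2026.

[11] H. S. Wall, *Analytic Theory of Continued Fractions*. Van Nostrand, 1948.

[12] M. E. H. Ismail and X. Li, "Bound on the Extreme Zeros of Orthogonal Polynomials," *Proceedings of the American Mathematical Society*, vol. 115, 1992.

[13] D. S. Hochbaum and D. B. Shmoys, "Using Dual Approximation Algorithms for Scheduling Problems: Theoretical and Practical Results," *Journal of the ACM*, vol. 34, 1987.

[14] S. Davies, J. Kulkarni, T. Rothvoss, J. Tarnawski, and Y. Zhang, "Scheduling with Communication Delays via LP Hierarchies and Clustering," in *Proc. FOCS*, 2020. arXiv:2004.09682.

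[15] V. Guruswami, X. Ren, and S. Tang, "Inapproximability of Unique-Machine Precedence Scheduling for Unit-Length Jobs," arXiv:2607.26590, 2026.
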